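# Which Signals Can Be Selected under Parameter Instability? Sharp Limits in High Dimensional Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which signals can be found, by any method, in a sparse regression with unstable coefficients. There are $k$ mutually uncorrelated signals among $N\gg k$ covariates, and their coefficients follow independent stationary mixing processes that may drift, switch or jump. We show that the recoverable signals are those minimizing $T\log F+2\log(N/k)\times(\text{number of signals retained})$, where $F$ is a forecast error variance given by an explicit one-dimensional formula. Almost all of these signals can be selected with $o(k)$ false positives. No procedure finds a non-negligible share of the others, even if it may select far more than $k$ covariates. The smallest attainable mean squared forecast error converges to the corresponding value of $F$. The average coefficient need not be a good measure of signal strength, and selection needs a sample longer than estimation does by a factor of order $\log(N/k)$. We also give a one covariate at a time rule that detects signals whose average effect is zero.

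## 1 Introduction

Many economic forecasting relations change over time (Stock and Watson, 1996; Rossi, 2013). When the regressors are given, the usual response is to shorten the estimation window or to discount old observations (Pesaran, Pick and Pranovich, 2013). When they must be chosen from a long list, a further question is how much of the past the choice requires. Kapetanios and Zikes (2018) and Yousuf and Ng (2021) select and estimate locally in time. Pesaran and Smith (2024) discuss the use of different samples for the two tasks.

Chudik, Pesaran and Sharifvaghefi (2023), henceforth CPS, observe that an irrelevant covariate is irrelevant at every date. They therefore recommend selecting on the full sample and down-weighting only afterwards. They prove that the One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran (2018) retains a fixed number of signals whose time-averaged effects are of order $T^{-\vartheta}$, with $\vartheta<1/2$. Signals with smaller averages are called weak and are set aside. This is a sufficient condition for one procedure. It does not say which signals are beyond the reach of every procedure, how many observations instability costs, or how well one can forecast once both selection and tracking have been paid for.

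This paper answers these questions, with exact constants, in a model with many signals. To each collection $A$ of signal types we attach an explicit number $F(A)$, computed from the problem of filtering a single coefficient in white noise. Let $S_A$ be the signals of those types. Our main theorem says that the signals which can be found are those of the minimizer of

$$T\log F(A)+2\,|S_A|\log (N/k). \tag{1}$$

The best possible mean squared forecast error (MSFE) converges to $F(A)$ at that minimizer. Expression (1) resembles the risk inflation criterion of Foster and George (1994). Here, however, it is a population quantity that describes the limit of all procedures.

The closest earlier results concern stable coefficients. They are the all-or-nothing theorem of Reeves, Xu and Zadik (2019) and its extension by Luneau, Macris and Barbier (2020), which are discussed in Section 4. For coefficients drawn independently across subsamples, Wang and Honorio (2020) and Ramesh, Murthy and Tyagi (2021) find the order of the required sample size. Ziniel and Schniter (2013) give an algorithm for sparse Markov coefficients, and Vakili (2011) studies Kalman filters with random regressors by random matrix methods. Tieplova, Lahiry and Barbier (2025) obtain exact limits with serially dependent covariates and constant coefficients. We know of no earlier sharp selection threshold for persistent, time-varying coefficients.

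The proof builds on several existing ideas. It adds observations one at a time and uses a conditional central limit theorem, as in Reeves and Pfister (2019). It exchanges observations for a Gaussian side channel by a discrete form of the adaptive interpolation of Barbier and Macris (2019). Decoupling by weak side information is as in Montanari (2008), and the passage from information to errors follows the area argument of Reeves, Xu and Zadik (2019). Instability creates a new difficulty: the resulting variational problem is over a whole time path of signal-to-noise ratios, and it is not convex. We reduce it to constant paths by a sorting argument in the spirit of Topkis (1978).

Section 2 describes the model, and Section 3 defines $F(A)$. Section 4 reviews the stable case. Section 5 states the assumptions and results, and Section 6 concludes. All proofs are in the theory supplement.

**Notations:** $C$ denotes a finite positive constant whose value may change. $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_F$ are the Euclidean and Frobenius norms. $|S|$ is the size of a set, $\triangle$ is the symmetric difference, and $z_+=\max(z,0)$. Throughout, $\Lambda=\log(N/k)$, and limits are taken as $k\to\infty$.

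## 2 Model specification under parameter instability

The target variable is generated by

$$y_t=\sum_{j\in S}\beta_{jt}x_{jt}+u_t,\qquad \beta_{jt}=k^{-1/2}\,b_j(t/k), \tag{2}$$

where $S\subset\{1,\dots,N\}$ is the unknown set of $k$ signals, $u_t$ has variance $\sigma^2$, and each $b_j$ is a stationary process in continuous time. The factor $k^{-1/2}$ keeps the variance of $y_t$ bounded. The time scale $t/k$ lets a coefficient change appreciably over the number of periods needed to estimate $k$ coefficients.

Signals may differ in size and in dynamics. They are divided into types $a=1,\dots,m$. The signals of type $a$ form a set $S_a$ of size $k_a$, with $k_a/k\to\pi_a>0$. Their processes share a law with mean $\mu_a$ and second moment $v_a>0$. For $A\subset\{1,\dots,m\}$, put $S_A=\bigcup_{a\in A}S_a$ and $\pi(A)=\sum_{a\in A}\pi_a$. The limiting variance of $y_t$ is $V=\sigma^2+\sum_a\pi_av_a$.

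The covariates come in independent clusters. In the terminology of CPS, the other members of a signal's cluster are *pseudo-signals*, and members of clusters without a signal are *noise variables*.

The investigator observes $\mathcal D_T=\{(y_t,\mathbf x_t):1\le t\le T\}$. She knows the probability law of the model, but not the sets $S_a$ or the coefficient paths. A *selection rule* is any set $\hat S$ computed from $\mathcal D_T$. The smallest attainable MSFE is

$$F_T=\mathbb E\left[y_{T+1}-\mathbb E(y_{T+1}\mid\mathcal D_T,\mathbf x_{T+1})\right]^2 .$$

The relevant sample sizes are of order $k\Lambda$. Each coefficient is then of order $(\Lambda/T)^{1/2}$, which is on the boundary between the semi-strong and weak signals of CPS.

## 3 Parameter instability and the value of a set of signals

Suppose that one process $b$ of type $a$ is observed in white noise with signal-to-noise ratio $\gamma$:

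$$dY(\tau)=\sqrt\gamma\,b(\tau)\,d\tau+dW(\tau), \tag{3}$$

where $W$ is an independent Brownian motion. Its steady-state filtering error is

$$P_a(\gamma)=\lim_{s\to\infty}\mathbb E\left[b(s)-\mathbb E\big(b(s)\mid Y(\tau),\,0\le\tau\le s\big)\right]^2 .$$

The limit exists because, by stationarity, the error is non-increasing in $s$. Define

$$F(A)=\min_{\gamma>0}\ \frac1\gamma\exp\Big\{\gamma\Big[\sigma^2+\sum_{a\in A}\pi_aP_a(\gamma)+\sum_{a\notin A}\pi_av_a\Big]-1\Big\}. \tag{4}$$

The square bracket adds the error variance, the cost of tracking the signals in $S_A$, and the variance of the omitted signals. Note that $F(\emptyset)=V$. When $T/(k\Lambda)\to\alpha$, criterion (1) divided by $k\Lambda$ converges to

$$Q_\alpha(A)=\alpha\log F(A)+2\pi(A). \tag{5}$$

The supplement shows that $Q_\alpha$ has a unique minimizer for all but finitely many $\alpha$.

## 4 Selection under parameter stability

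If every $b_j$ is a non-random constant, then $P_a=0$ and $F(A)=\sigma^2+\sum_{a\notin A}\pi_av_a$, the usual residual variance. With one type, the minimizer of (1) changes from no signals to all signals at

$$T=\frac{2k\log(N/k)}{\log(V/\sigma^2)} .$$

Reeves, Xu and Zadik (2019) prove that this is the threshold for recovery when $k\le N^{1/2-\delta}$ and $V/\sigma^2$ is large. Luneau, Macris and Barbier (2020) obtain the analogue of (5) for finitely many coefficient sizes, when $k$ is of order $N^{1-\delta}$ with $\delta<1/9$. Theorem 1 below gives these thresholds at every fixed noise level and every polynomial rate of sparsity.

With stable coefficients, estimating the selected model costs nothing to first order, because $T/k\to\infty$. Under instability the estimation error never vanishes. It acts as extra noise when further signals are sought, so that selection and tracking must be solved jointly.

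## 5 Limits of variable selection under parameter instability

### 5.1 Assumptions

**Assumption 1 (Covariates and errors).** (a) The covariates form $N/r$ clusters of fixed size $r\ge1$. The cluster vectors are i.i.d. across clusters and dates, with a fixed law and a nonsingular covariance matrix. All covariates have the same sub-Gaussian marginal law, with mean zero and variance one. (b) The errors $u_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

**Assumption 2 (Coefficients of signals).** (a) $(S_1,\dots,S_m)$ is uniformly distributed, subject to there being at most one signal in each cluster. (b) Given these sets, the processes $b_j$ are independent. (c) Each of the $m$ fixed laws is that of a measurable, strictly stationary, mean-square continuous process with a finite fourth moment. It is mixing, in the sense that any event becomes independent of any other as the latter is shifted far in time. (d) The signal sets and coefficients, the covariates, and the errors are mutually independent.

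**Assumption 3 (Dimensions).** $k\to\infty$, $N/k\to\infty$, and $\log N=o(k^{1/3})$.

Assumption 2 imposes no mixing rate and no Markov or Gaussian structure. It covers constants, autoregressive drift, Markov switching, breaks at Poisson dates, and coefficients that are zero most of the time. Averages may be zero. Assumption 1 is stronger than the conditions of CPS, since the signals are mutually independent and the distribution of the covariates is stable. Assumption 3 allows $N$ to be any power of $k$ greater than one.

### 5.2 Variable selection and forecasting

**Theorem 1.** *Let $y_t$ be generated by (2), and suppose that Assumptions 1–3 hold. Let $T/(k\Lambda)\to\alpha\in(0,\infty)$, and suppose that $A$ is the unique minimizer of $Q_\alpha$.*

*(i) The rule $\hat S=\{j:\Pr(j\in S\mid\mathcal D_T)>1/2\}$ satisfies $\mathbb E|\hat S\triangle S_A|=o(k)$.*

*(ii) There is an $\varepsilon>0$ such that every rule with $|\hat S|\le k(N/k)^\varepsilon$ satisfies $\mathbb E|\hat S\cap(S\setminus S_A)|=o(k)$.*

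*(iii) $F_T\to F(A)$.*

Part (i) eliminates pseudo-signals as well as noise variables, up to $o(k)$ errors. Part (ii) shows that the remaining signals cannot even be placed in a much larger approximating model.

**Remark 1.** Let $\gamma^*$ attain the minimum in $F(A)$. By (S.2) below, type $a$ is recoverable if and only if

$$\alpha\gamma^*\,[\,v_a-P_a(\gamma^*)\,]>2 .$$

The strength of a signal is thus $v_a-P_a(\gamma^*)$, the second moment of its filtered coefficient. This equals $\mu_a^2$ for a constant coefficient and is strictly larger otherwise. It depends on the other signals through $\gamma^*$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with one type. Write $F=F(\{1\})$ and*

$$T^*=\frac{2k\log(N/k)}{\log(V/F)} .$$

*If $T/T^*$ tends to a limit in $(0,1)$, every rule of size $O(k)$ finds $o(k)$ signals on average, and $F_T\to V$. If it tends to a limit in $(1,\infty)$, then $S$ can be recovered with $o(k)$ expected errors, and $F_T\to F$.*

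Instability therefore enters the threshold only by replacing $\sigma^2$ with $F$.

**Example 1 (Continuous drift).** Let $b$ be Gaussian, with mean $\mu$ and autocovariance $\omega e^{-\kappa|\tau|}$. The Kalman–Bucy equation is $\gamma P^2+2\kappa P=2\kappa\omega$, so

$$F=\min_{\gamma>0}\ \gamma^{-1}\exp\left\{\sigma^2\gamma+\sqrt{\kappa^2+2\kappa\omega\gamma}-\kappa-1\right\}.$$

As $\sigma\to0$, this tends to $\omega\kappa\, e^{\sqrt{1+\kappa^2}-\kappa}/(1+\sqrt{1+\kappa^2})$. For $\mu=0$ and $\kappa=1$ the threshold then approaches $4.28\,k\log(N/k)$. All of these signals are weak in the sense of CPS, yet almost all can be found.

**Example 2 (Discrete breaks).** Let $b$ switch between $\mu-1$ and $\mu+1$ at Poisson rate $\nu$. The regression then has $\nu$ breaks per period on average. The error of the Wonham filter (Guo, Shamai and Verdú, 2005) is

$$P(\gamma)=\frac{\int_1^\infty z^{-1/2}(z-1)^{-1/2}e^{-2\nu z/\gamma}\,dz}{\int_1^\infty z^{1/2}(z-1)^{-1/2}e^{-2\nu z/\gamma}\,dz},$$

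so that $\gamma P(\gamma)=2\nu\log\gamma+O(1)$ for $\gamma\ge1$. Let $\sigma\to0$. If $\nu<1/2$, then $F$ is of order $\sigma^{2-4\nu}$, and breaks multiply the required sample size by a factor tending to $1/(1-2\nu)$. If $\nu\ge1/2$, then $F$ stays bounded away from zero and the factor diverges.

The next result supports the use of different samples for selection and estimation. By stationarity, $T$ can be read as the length of a rolling window.

**Corollary 2.** *Suppose that Assumptions 1–3 hold.*

*(i) For every $\delta>0$ there is a constant $s$ such that an investigator who knows $S_1,\dots,S_m$, and uses only $sk$ observations, attains an MSFE of at most $F(\{1,\dots,m\})+\delta+o(1)$.*

*(ii) If the signals are unknown and $T=o(k\Lambda)$, then $F_T\to V$, and every rule of size $O(k)$ finds $o(k)$ signals on average.*

### 5.3 Selection one covariate at a time

The rule in Theorem 1(i) involves a sum over all candidate sets. The following theorem considers rules that examine each covariate separately.

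**Theorem 2.** *Suppose that Assumptions 1–3 hold, the covariates are Gaussian, and $T/(k\Lambda)\to\alpha\in(0,\infty)$.*

*(i) Consider single-stage OCMT based on full-sample $t$-ratios, with any non-random critical values for which $O_p(k)$ noise variables are selected. If $\alpha\mu_a^2<2V$, a signal of type $a$ is selected with probability tending to zero.*

*(ii) If $\alpha[v_a-P_a(1/V)]>2V$, there is a rule that tests one covariate at a time, selects $o(k)$ noise variables on average, and selects a signal of type $a$ with probability tending to one. It requires $O(NT)$ arithmetic operations and evaluations of a fixed function.*

The rule in (ii) computes a standardized net effect in each of many short blocks, scores groups of consecutive blocks, and adds the scores. Like the procedure of CPS, it treats early and late observations alike. Unlike a full-sample $t$-ratio, it uses the persistence of the net effect as well as its mean.

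## 6 Concluding remarks

In the model studied here, one criterion determines both which signals can be selected and how well the target can be forecast. The dynamics of a coefficient matter only through the filtering error $P_a$. Selection needs a longer sample than estimation, as CPS argue, but a small average coefficient does not by itself make a signal undetectable.

The results allow $o(k)$ selection errors and treat the coefficient laws as known. They do not cover correlated signals or break dates common to many coefficients. We have not shown that the limit in Theorem 1 can be reached in polynomial time.

---

# Theory Supplement

Section S-1 proves the theorems, Section S-2 establishes the main lemmas, and Section S-3 contains three supporting lemmas. The Efron–Stein, Gaussian Poincaré and Pinsker inequalities and the variational formula for relative entropy can be found in Boucheron, Lugosi and Massart (2013).

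**Additional notations and definitions.** By rescaling, take $\sigma=1$. Let $\theta_j(\tau)=b_j(\tau)$ for $j\in S$, and zero otherwise, and write $\theta_t=\theta(t/k)$. Then $y_t=k^{-1/2}\mathbf x_t'\theta_t+u_t$. Put $c(g)=g-1-\log g$ and $f(A)=\log F(A)$, so that

$$f(A)=\min_{g>0}\Big\{c(g)+g\sum_{a\in A}\pi_aP_a(g)+g\sum_{a\notin A}\pi_av_a\Big\}. \tag{S.1}$$

We write $J(\cdot\,;\cdot\mid\cdot)$ for **twice** the mutual information, always conditional on all covariates. Three standard facts are used.

- **(I1)** Let $U$ be a square-integrable vector or path determined by $\theta$ and the covariates. Suppose that $\sqrt g\,U$ is observed in independent standard white noise. The resulting $J$ is non-decreasing and concave in $g$. Its derivative is the minimum mean squared error of $U$, which is at most $\mathbb E\Vert U\Vert^2$. This also holds conditionally on other data (Guo, Shamai and Verdú, 2005). At $g=1$, $J=\mathbb E\Vert U\Vert^2-2\,\mathbb E\log\mathcal L$, where $\mathcal L$ is the density of the observation relative to pure noise. Signal-to-noise ratios of independent observations add.
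- **(I2)** If $Y_1,Y_2,Y_3$ are independent given $\theta$ and the covariates, then $J(\theta;Y_3\mid Y_1,Y_2)\le J(\theta;Y_3\mid Y_1)$.
- **(I3)** In (3), $J(b;Y_{[0,s]})$ equals $\gamma$ times the integral of the filtering error over $[0,s]$ (Duncan, 1970).

By (I1) and (I3), $gP_a(g)$ is non-decreasing and concave. Hence the minimum in (S.1) is attained in $(0,1]$.

A *hint* is a collection $G=(G_1,\dots,G_m)$ of disjoint sets $G_a\supset S_a$ of prescribed sizes $N_a$. It is drawn uniformly, subject to containing at most one covariate from each cluster. Given the hint, the $S_a$ are independent uniform subsets of the $G_a$. The covariates in the hint are i.i.d., and all other covariates can be discarded. We call this a *hinted model*, with exponents $\lambda_a=\lim\log(N_a/k_a)/\Lambda$. In a hinted model, $J_T=J(\theta;y_1,\dots,y_T)$ and $F_T$ are computed conditionally on the hint. Define

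$$\psi_\lambda(\alpha)=\min_{B\subset\{1,\dots,m\}}\Big\{\alpha f(B)+2\sum_{a\in B}\pi_a\lambda_a\Big\}.$$

## S-1 Proof of the Theorems

### S-1.1 Uniqueness of the minimizer

The function $D_a(g)=g[v_a-P_a(g)]$ is non-decreasing. We have $Q_\alpha(B)=\min_gE(B,g)$, where

$$E(B,g)=\alpha\Big[c(g)+g\sum_a\pi_av_a\Big]-\sum_{a\in B}\pi_a[\alpha D_a(g)-2]. \tag{S.2}$$

Suppose that $(B,g)$ and $(B',g')$ both minimize $E$, with $B\ne B'$ and $g\le g'$. Since

$$E(B\cap B',g)+E(B\cup B',g')\le E(B,g)+E(B',g'),$$

both $B\cap B'$ and $B\cup B'$ minimize $Q_\alpha$. These sets have different values of $\pi$. So $\alpha$ is a crossing point of two distinct lines $\alpha\mapsto Q_\alpha(\cdot)$, and there are finitely many such points. ∎

### S-1.2 Proof of Theorem 1

We use three nested hints.

- $G^{(1)}$ has $N_a=\lfloor N/(rm)\rfloor$, so that all exponents equal one.
- $G^{(2)}$ replaces $G_a^{(1)}$ by $S_a$ for $a\in A$.
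- $G^{(3)}$ also shrinks $G_a^{(2)}$ at random to size $\lceil k(N/k)^{1-2\varepsilon}\rceil$ for $a\notin A$.

Superscripts indicate the hint in use. Passing from the first hint to the second lowers the term for $B$ in $\psi_\lambda$ by $2\pi(A\cap B)$, which is largest at $B=A$. Thus $A$ remains the unique minimizer. By continuity, for small $\varepsilon$ it is the unique minimizer under all three hints, throughout a neighborhood of $\alpha$.

**Part (iii).** Under each hint, Lemma S.1 shows that $J_t/(k\Lambda)$ converges to an affine function of $t/(k\Lambda)$, with slope $f(A)$, near $\alpha$. By Lemma S.2, $J_t$ is concave in $t$. So $J_{t+1}-J_t\to f(A)$ uniformly on a smaller neighborhood.

By the same lemma, the non-negative differences $\log F_t-(J_{t+1}-J_t)$ sum to $o(k\Lambda)$, and $F_t$ is monotone. Hence $F_t^{(i)}\to F(A)$ uniformly near $\alpha$, for $i=1,2,3$.

Now remove the hint. Counting the possible signal sets with and without it gives

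$$\sum_tJ(G^{(1)};y_{t+1}\mid\mathcal D_t)\le J(G^{(1)};S_1,\dots,S_m)\le2\sum_ak_a\log(eN/N_a)=O(k).$$

By Lemma S.7 and the Cauchy–Schwarz inequality, the non-negative differences $F_t-F_t^{(1)}$ sum to $o(k\Lambda)$ over $t\le2T$. Since $F_t$ is non-increasing by stationarity, there is a $\delta>0$ such that

$$F_t\to F(A)\quad\text{and}\quad F_t^{(2)}\to F(A),\qquad\text{uniformly for }|t/(k\Lambda)-\alpha|\le\delta. \tag{S.3}$$

**Part (ii).** We prove the bound even for rules that also use $G^{(2)}$. By the chain rule and Lemma S.1,

$$J(G^{(3)};\mathcal D_T\mid G^{(2)})=J_T^{(2)}-J_T^{(3)}=o(k\Lambda),$$

because both terms equal $\alpha f(A)k\Lambda+o(k\Lambda)$.

Fix $a\notin A$. Put $X=|\hat S\cap G_a^{(3)}|$ and $p=|G_a^{(3)}|/|G_a^{(2)}|=O(e^{-2\varepsilon\Lambda})$. If $G^{(3)}$ were independent of the data given $G^{(2)}$, then $X$ would be conditionally hypergeometric. Its moment generating function would be at most the binomial one (Hoeffding, 1963), so that

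$$\log\mathbb E\,p^{-X/2}\le k(N/k)^\varepsilon\sqrt p=O(k).$$

Under the true joint law, the variational formula for relative entropy therefore gives

$$\tfrac12\log(1/p)\,\mathbb EX\le o(k\Lambda)+O(k).$$

Hence $\mathbb E|\hat S\cap S_a|\le\mathbb EX=o(k)$, uniformly over rules.

**Part (i).** Let $\operatorname{avg}$ denote the average over $(\alpha-\delta)k\Lambda\le t<T$. Put

$$\hat\theta_t=\mathbb E(\theta_{t+1}\mid\mathcal D_t),\qquad\tilde\theta_t=\mathbb E(\theta_{t+1}\mid\mathcal D_t,G^{(2)}).$$

The eigenvalues of the covariance matrix of $\mathbf x_t$ are bounded away from zero. So (S.3) gives

$$\operatorname{avg}\mathbb E\Vert\hat\theta_t-\tilde\theta_t\Vert^2\le Ck\operatorname{avg}\big(F_t-F_t^{(2)}\big)=o(k). \tag{S.4}$$

*Coordinates outside $S_A$.* For $j\notin S_A$, let $q_j=\Pr(j\in S\mid\mathcal D_t,G^{(2)})$. For fixed $\eta>0$, at most $k/\eta$ of these probabilities exceed $\eta$. By part (ii), those that do have expected sum $o(k)$. Thus $\mathbb E\sum q_j^3\le\eta^2k+o(k)$ for every $\eta$, and so $\mathbb E\sum q_j^3=o(k)$.

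Hölder's inequality gives $\tilde\theta_{jt}^2\le q_j^{3/2}\,\mathbb E(\theta_{j,t+1}^4\mid\mathcal D_t,G^{(2)})^{1/2}$. By the Cauchy–Schwarz inequality,

$$\operatorname{avg}\mathbb E\sum_{j\notin S_A}\tilde\theta_{jt}^2=o(k). \tag{S.5}$$

*Coordinates in $S_A$.* Condition on $G^{(2)}$, and fix $j\in S_a$ with $a\in A$. For a small constant $h$, let $n=\lceil hk\rceil$ and

$$g_t=\frac{\sqrt k}{n}\sum_{t-n<i\le t}x_{ji}y_i,\qquad w_t=\sqrt k\,x_{j,t+1}\big(y_{t+1}-k^{-1/2}\mathbf x_{t+1}'\tilde\theta_t\big).$$

Then $\mathbb Eg_t^4=O(1)$ and $\mathbb Ew_t^4=O(k^2)$. The conditional mean of $w_t$ is zero given $\mathcal D_t$, and is $\theta_{j,t+1}-\tilde\theta_{jt}$ given $(\mathcal D_t,\theta)$.

Hence $g_tw_t$ and $g_t(w_t-\theta_{j,t+1}+\tilde\theta_{jt})$ are martingale differences, each in its own filtration, with variances $O(k)$. Both averages are $O_p(\Lambda^{-1/2})$. Subtracting them gives

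$$\operatorname{avg}\,g_t(\theta_{j,t+1}-\tilde\theta_{jt})\to_p0 .$$

Given $\theta$, the variable $g_t$ is the mean of $b_j$ over the last $n$ dates plus a centered error. These errors are conditionally independent at lags of $n$ or more, so they contribute $O_p(\Lambda^{-1/2})$ to $\operatorname{avg}g_t\theta_{j,t+1}$. By mean-square continuity and the ergodic theorem,

$$\operatorname{avg}\,g_t\theta_{j,t+1}\to_p\frac1h\int_0^h\mathbb E[b_j(0)b_j(\tau)]\,d\tau,$$

which exceeds $v_a/2$ for small $h$. Since $\operatorname{avg}g_t^2=O_p(1)$, the Cauchy–Schwarz inequality yields

$$\lim_{z\downarrow0}\ \limsup_k\ \Pr\big(\operatorname{avg}\tilde\theta_{jt}^2\le z\big)=0. \tag{S.6}$$

*Conclusion.* Let $S'=\{j:\operatorname{avg}\hat\theta_{jt}^2>z_k\}$. If $z_k\to0$ slowly enough, then (S.4)–(S.6) and Markov's inequality give $\mathbb E|S'\triangle S_A|=o(k)$.

The rule $\hat S$ in (i) minimizes $\mathbb E|\hat S\triangle S|$. Comparison with $S'$ gives $\mathbb E|\hat S\triangle S|\le|S\setminus S_A|+o(k)$. Also $|\hat S|\le2k$, and

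$$|\hat S\triangle S_A|=|\hat S\triangle S|-|S\setminus S_A|+2|\hat S\cap(S\setminus S_A)| .$$

Part (ii) completes the proof. ∎

### S-1.3 Proof of the corollaries

A non-constant $b$ is correlated with the recent increments of $Y$ in (3), so its filtering error is smaller than its variance. Thus $P_a(\gamma)<v_a$ in all cases, and $F<V$. Corollary 1 follows by comparing $Q_\alpha(\emptyset)$ with $Q_\alpha(\{1\})$.

For Corollary 2(i), take the hint $G_a=S_a$ and $T=sk$. Apply Lemma S.2, and then Lemma S.3 with a constant profile $g$. In the notation of Lemma S.4,

$$\log F_T\le c(g)+\sum_a\pi_a\,j^a_s(g)/s+o(1).$$

Choose $g$ optimally in (S.1), and take $s$ large, using Lemma S.4(a).

For Corollary 2(ii), the unique minimizer of $Q_\alpha$ is $\emptyset$ when $\alpha$ is small. Apply Theorem 1 at such an $\alpha$, noting that a shorter sample can do no better. ∎

### S-1.4 Proof of Theorem 2

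**Part (i).** For $j\in S_a$, the ergodic theorem gives $\sqrt k\,T^{-1}\sum_tx_{jt}y_t\to_p\mu_a$. The residual variance of the simple regression tends to $V$. So the squared $t$-ratio divided by $\Lambda$ tends to $\alpha\mu_a^2/V$.

Take one noise variable from each cluster without a signal. Given $y$, their $t$-ratios are independent, and their tails are at least as heavy as the normal tails. Suppose that the squared critical value is at most $2(1-\eta)\Lambda$ along a subsequence. Then the number selected dominates a binomial variable with mean $k(N/k)^{\eta+o(1)}$, and so is not $O_p(k)$. The squared critical value must therefore be at least $(2-o(1))\Lambda$, which proves (i).

**Part (ii).** Consider (3) with $\gamma=1/V$ on $[0,w]$. By (I1) and (I3), the relative entropy of $Y$ from Brownian motion is $w[D_a(1/V)/2+o(1)]$ as $w\to\infty$. This exceeds $w/\alpha$ for some integer $w$.

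Relative entropy is continuous under refinement of the observation grid. So the inequality also holds, for a small dyadic $h$, for the vector $\zeta$ of standardized increments

$$\zeta_\ell=(hV)^{-1/2}\int_{(\ell-1)h}^{\ell h}b(\tau)\,d\tau+\mathcal N(0,1),\qquad\ell\le w/h .$$

By the variational formula, there are $\eta>0$ and a bounded continuous $\phi$ such that $\mathbb E\phi(\zeta)\ge(1+2\eta)w/\alpha$, while $e^\phi$ has mean one under the standard normal law.

For covariate $j$, compute $z_{j\ell}=\sum x_{jt}y_t/(\sum y_t^2)^{1/2}$, with sums over $(\ell-1)h<t/k\le\ell h$. Collect consecutive values in vectors $\mathbf z_{ji}$ of length $w/h$, for $i\le\lfloor T/(kw)\rfloor$. Select $j$ if

$$\sum_i\phi(\mathbf z_{ji})>(1+\eta)\Lambda .$$

For a noise variable the $z_{j\ell}$ are i.i.d. standard normal. Markov's inequality bounds the expected number of selected noise variables by $Ne^{-(1+\eta)\Lambda}=o(k)$.

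Now let $j\in S_a$, and condition on $\theta$. The vectors $\mathbf z_{ji}$ are then independent. In each block, $k^{-1}\sum y_t^2\to_phV$. The sum $k^{-1/2}\sum x_{jt}y_t$ has conditional mean $\int b_j+o_p(1)$ and conditional variance $hV+o_p(1)$.

Let $\zeta_i$ be the version of $\zeta$ built from the $i$th stretch of $b_j$. By Lyapunov's central limit theorem, $\mathbb E[\phi(\mathbf z_{ji})\mid\theta]-\mathbb E[\phi(\zeta_i)\mid b_j]\to0$ in $L^1$. The convergence is uniform in $i$ by stationarity. The ergodic theorem now shows that the average of the $\phi(\mathbf z_{ji})$ tends in probability to $\mathbb E\phi(\zeta)$. There are $(\alpha+o(1))\Lambda/w$ terms, so $j$ is selected with probability tending to one. ∎

## S-2 Main lemmas

In this section the model is hinted, and $k\le T\le Ck\log N$.

**Discretization.** Fix $\eta$ such that $1/\eta\ge2$ is an integer. Let $b^c(\tau)$ be $b(h\lceil\tau/h\rceil)$ clipped to $[-M,M]$. Choose $h\le\eta$ and $M$ so that $\mathbb E[b^c(\tau)-b(\tau)]^2\le\eta^2$ for all $\tau$ and all types. Define $\theta^c$ accordingly, and put

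$$\bar\theta=\theta^c/\sqrt{1-\eta},\qquad\bar y_t=k^{-1/2}\mathbf x_t'\bar\theta(t/k)+\bar u_t,$$

where the $\bar u_t$ are independent standard normal errors.

Let $L=\lfloor T/(kh)\rfloor$ and $s=hL$. Block $\ell\le L$ consists of the dates with $(\ell-1)h<t/k\le\ell h$. It has $n_\ell\le k$ dates, with $|n_\ell-kh|\le1$, and $\bar\theta$ has a constant value $\bar\theta_\ell$ on it. The remaining dates contribute $O(\eta T)$ to the quantities below, so we take $T=\lfloor ks\rfloor$. Terms written $o(\cdot)$ are for fixed $\eta$. Constants $C_\eta$ may depend on $\eta$, whereas constants $C$ do not.

A *profile* is a function $\gamma:[0,s]\to(0,1]$ that is constant on each block. Let $\mathcal J_s(\gamma)$ be the value of $J$ when every coordinate of $\theta$ is observed as in (3), with ratio $\gamma(\tau)$ at time $\tau$.

A *mixed experiment* consists of some of the $\bar y_t$, together with

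$$Z_\ell(\rho_\ell)=\rho_\ell\bar\theta_\ell+B_\ell(\rho_\ell),\qquad\ell\le L,$$

where $\rho_\ell\in[0,3]$ and the $B_\ell$ are independent vector Brownian motions.

**Lemma S.1.** *If $T/(k\Lambda)\to\alpha>0$, then $J_T/(k\Lambda)\to\psi_\lambda(\alpha)$.*

**Proof.** We evaluate the infimum in Lemma S.3. By independence, $\mathcal J_s$ is a sum of terms $\mathcal J_s^a$, one for each $G_a$. Put $p_a=k_a/N_a$. Using (I1), or alternatively revealing $S_a$, we obtain

$$\mathcal J^a_s(\gamma)\le k_a\min\Big\{v_a\!\int\!\gamma,\ \ j_s^a(\gamma)+2\log(e/p_a)\Big\}.$$

Constant profiles and Lemma S.4(a) now give $\limsup J_T/(k\Lambda)\le\psi_\lambda(\alpha)$.

For the lower bound, round the values of $\gamma$ up to multiples of $\eta$. This does not raise $c(\gamma)$, and it raises $\mathcal J_s$ by at most $C\eta T$. Let $\mathcal L_j$ be the likelihood ratio of a type $a$ signal against pure noise, evaluated at coordinate $j$. Since $\binom{N_a}{k_a}\ge p_a^{-k_a}$, the likelihood ratio for the whole group satisfies

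$$\binom{N_a}{k_a}^{-1}\sum_{S'\subset G_a,\,|S'|=k_a}\ \prod_{j\in S'}\mathcal L_j\ \le\ \prod_{j\in G_a}(1+p_a\mathcal L_j).$$

For a non-signal, $\mathbb E\log(1+p_a\mathcal L_j)\le p_a$. For a signal, it is at most $\log2+\mathbb E(\log\mathcal L_j+\log p_a)_+$. By Lemma S.4(c), at a cost $o(s)$ we may replace $\log\mathcal L_j$ by its mean, which is $[v_a\int\gamma-j^a_s(\gamma)]/2$. Hence (I1) and Lemma S.4(b) give, uniformly over rounded profiles,

$$\mathcal J^a_s(\gamma)\ge k_a\min\Big\{v_a\!\int\!\gamma,\ \int\!\gamma P_a(\gamma)+2\lambda_a\Lambda\Big\}-o(k\Lambda).$$

Let $B$ be the set of types for which the second term is the smaller. Sum over $a$, add $k\int c(\gamma)$, and apply (S.1) at each $\tau$. The total is at least

$$ksf(B)+2k\Lambda\sum_{a\in B}\pi_a\lambda_a-o(k\Lambda)\ \ge\ k\Lambda\,\psi_\lambda(\alpha)-o(k\Lambda).$$

Finally, let $\eta\to0$. ∎

**Lemma S.2.** *Both $J_{t+1}-J_t$ and $F_t$ are non-increasing in $t$, and $J_{t+1}-J_t\le\log F_t$. Moreover, $\sum_{t<T}\log F_t=J_T+o(T)$.*

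**Proof.** The increment $J_{t+1}-J_t$ is twice the conditional entropy of $y_{t+1}$ given the past and the covariates, minus $\log(2\pi e)$. Monotonicity follows from stationarity. The inequality holds because the normal law maximizes entropy for a given variance.

For the last claim, split $y_t=y_t'+y_t''$ as in Lemma S.6, with $y_t'=\sqrt{1-\eta}\,\bar y_t$. For $\rho_\ell\in[0,\eta h]$, define

$$\bar{\mathcal D}_t=\{\bar y_1,\dots,\bar y_t;\ Z_\ell(\rho_\ell),\ \ell\le L\},\qquad\mathcal D_t^+=\{\bar{\mathcal D}_t;\ y_1'',\dots,y_t''\},$$

with the covariates understood. By (I1), $J(\theta;\mathcal D_0^+)\le C\eta T$. Since $\mathcal D_t^+$ determines $\mathcal D_t$,

$$\chi_t:=J(\mathcal D_t^+;y_{t+1}\mid\mathcal D_t)=J(\theta;y_{t+1}\mid\mathcal D_t)-J(\theta;y_{t+1}\mid\mathcal D_t^+).$$

By Lemma S.6, the last term is at least $J(\theta;y_{t+1}',y_{t+1}''\mid\mathcal D_t^+)-C\eta$. Summing over $t$ gives

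$$\sum_{t<T}\chi_t\le J_T-J(\theta;\mathcal D_T^+)+J(\theta;\mathcal D_0^+)+C\eta T\le C\eta T .$$

Let $k\bar e_t$ be the minimum mean squared error of $\bar\theta((t+1)/k)$ given $\bar{\mathcal D}_t$. The best MSFE given $\mathcal D_t^+$ is at most $1+\bar e_t+C\eta$. By Lemma S.7,

$$\log F_t\le\log(1+\bar e_t)+C\eta+C\sqrt{\chi_t}.$$

Now average over independent $\rho_\ell$, uniform on $[0,\eta h]$. By Lemma S.5, the averaged sum $\sum_t\log(1+\bar e_t)$ is at most the average of $J(\theta;\bar{\mathcal D}_T)$, plus $o(T)$. By (I2) and Lemma S.6, $J(\theta;\bar{\mathcal D}_T)\le J_T+C\eta T$. Hence $\sum_{t<T}\log F_t\le J_T+C\sqrt\eta\,T+o(T)$. Let $\eta\to0$. ∎

**Lemma S.3.** *With the infimum taken over profiles,*

$$\Big|J_T-\inf_\gamma\Big\{\mathcal J_s(\gamma)+k\int_0^sc(\gamma(\tau))\,d\tau\Big\}\Big|\le C\eta T+o(T).$$

**Proof.** Take a mixed experiment and single out one block. Let $K_i(\rho)$ be the total $J$ when that block has $i$ observations and side parameter $\rho$. Let $e_i(\rho)$ and $R_i(\rho)$ be as in Lemma S.5. By (I1), $K_i$ is concave, with derivative $ke_i\le C_\eta k$. We claim that, uniformly for $n\le k$,

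$$K_n(0)=\min_{0<g\le1}\{K_0(gn/k)+nc(g)\}+o(k). \tag{S.7}$$

We use the inequality $\log(1+e)\le ge+c(g)$, which is an equality at $g=1/(1+e)$. Fix $\delta\in(0,1)$.

*Upper bound.* For fixed $g$, Lemma S.5 and concavity give

$$K_i(\rho)\le K_{i-1}(\rho+g/k)+c(g)+[e_{i-1}(\rho)-e_{i-1}(\rho+g/k)].$$

Since $e_{i-1}$ is bounded and non-increasing, the bracket integrates to at most $C_\eta/k$ over any interval. Apply the inequality successively for $i=n,\dots,1$, and average over starting points $\rho\in[0,\delta]$. This gives

$$K_n(0)\le K_0(gn/k)+nc(g)+C_\eta(k\delta+1/\delta).$$

*Lower bound.* Start from $\rho^{(n)}=\rho\in[0,\delta]$, and define recursively

$$g_i=\frac1{1+e_{i-1}(\rho^{(i)})},\qquad\rho^{(i-1)}=\rho^{(i)}+g_i/k .$$

Lemma S.5 and concavity give

$$K_i(\rho^{(i)})\ge K_{i-1}(\rho^{(i-1)})+c(g_i)-R_{i-1}(\rho^{(i)}).$$

Since $e_{i-1}$ is non-increasing, each map $\rho\mapsto\rho^{(i)}$ has slope at least one. Its values lie in $[0,2]$. Therefore $\int_0^\delta R_{i-1}(\rho^{(i)})\,d\rho\le\epsilon_k$.

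Let $\bar g$ be the mean of the $g_i$. Then $\rho^{(0)}\ge\bar gn/k$, and $\sum c(g_i)\ge nc(\bar g)$ by convexity. Summing over $i$ and averaging over $\rho$ gives

$$K_n(0)\ge\min_g\{K_0(gn/k)+nc(g)\}-C_\eta k\delta-k\epsilon_k/\delta .$$

Letting $\delta\to0$ slowly proves (S.7).

Apply (S.7) to the $L$ blocks in turn. By uniformity,

$$J(\theta;\bar y_1,\dots,\bar y_T)=\min_{g_1,\dots,g_L}\Big\{J\big(\theta;Z_\ell(g_\ell n_\ell/k),\,\ell\le L\big)+\sum_\ell n_\ell c(g_\ell)\Big\}+o(T).$$

Replacing $n_\ell$ by $kh$ changes the minimum by at most $C_\eta L$. The variables $Z_\ell(g_\ell h)$ are sufficient for observing $\bar\theta$ in white noise with profile $(g_\ell)$. Finally, Lemma S.6 replaces $\bar\theta$ by $\theta$ on both sides, at a cost of $C\eta T$. ∎

**Lemma S.4.** *Let one process of type $a$ be observed as in (3) on $[0,s]$, with profile $\gamma$. Let $j_s(\gamma)=j_s^a(\gamma)$ be the resulting $J$, and let $\mathcal L$ be the likelihood ratio against pure noise.*

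*(a) For constant $g$, $j_s(g)/s\to gP_a(g)$ as $s\to\infty$.*

*(b) For every profile, $j_s(\gamma)\ge\int_0^s\gamma(\tau)P_a(\gamma(\tau))\,d\tau$.*

*(c) For fixed $h$, $\mathbb E|\log\mathcal L-\mathbb E\log\mathcal L|=o(s)$ as $s\to\infty$, uniformly over profiles with values in a fixed finite set.*

**Proof.** Part (a) follows from (I3).

For (b), take two profiles $\gamma$ and $\gamma'$. Apply (I2) to independent observations with ratios $\min(\gamma,\gamma')$, $(\gamma-\gamma')_+$ and $(\gamma'-\gamma)_+$. This gives

$$j(\min(\gamma,\gamma'))+j(\max(\gamma,\gamma'))\le j(\gamma)+j(\gamma'). \tag{S.8}$$

Let $\gamma$ have block values $g_1,\dots,g_L$. Extend it periodically, and consider its $L$ shifts by multiples of $h$, restricted to $[0,ns]$. By stationarity and (I2), each shift has information at most $(n+1)j_s(\gamma)$.

At each time, the $L$ shifts take the values $g_1,\dots,g_L$ in some order. Run bubble sort on these $L$ functions, replacing at each step a pair by its pointwise minimum and maximum. The output consists of the $L$ constant functions $g_\ell$. By (S.8), the total information never increases along the way. Hence

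$$\sum_\ell j_{ns}(g_\ell)\le L(n+1)\,j_s(\gamma).$$

Divide by $nL$, let $n\to\infty$, and use (a).

For (c), fix a multiple $w$ of $h$. Extend the profile by zero so that it consists of $n$ stretches of length $w$. Let $\mathcal L^{(i)}$ be the likelihood ratio of stretch $i$, and put $X=\log\mathcal L-\sum_i\log\mathcal L^{(i)}$. Then $X$ is the log density of the joint law of the stretches relative to the product of their marginals. So $\mathbb Ee^{-X}\le1$, and $\mathbb E|X|\le\mathbb EX+2$.

Observations with any profile can be obtained from those with $\gamma\equiv1$ by rescaling and adding independent noise, stretch by stretch. The data-processing inequality and (I3) give

$$2\,\mathbb EX\le nj_w(1)-j_{nw}(1)\le nw\,[\,j_w(1)/w-P_a(1)\,].$$

The bracket is arbitrarily small for large $w$.

For fixed $w$, each $\log\mathcal L^{(i)}$ is a time shift of one of finitely many integrable functions of $b$ and the Brownian increments. Approximate these functions in $L^1$ by bounded ones. By mixing, the covariances of the bounded versions vanish as the lag grows, so their sum has variance $o(n^2)$, uniformly over profiles. This proves (c). ∎

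## S-3 Supplementary lemmas

**Lemma S.5.** *In a mixed experiment, single out a block $\ell$ and regard $\rho=\rho_\ell$ as variable. Let $ke(\rho)$ be the minimum mean squared error of $\bar\theta_\ell$. Then one further observation from block $\ell$ raises $J$ by*

$$\log(1+e(\rho))-R(\rho),\qquad\text{where }R\ge0\text{ and }\int_0^2R(\rho)\,d\rho\le\epsilon_k .$$

*The sequence $\epsilon_k\to0$ does not depend on the experiment or the block.*

**Proof.** In this proof constants may depend on $\eta$. Angle brackets denote posterior expectation. Let $\hat\theta(\rho)$ and $\Gamma(\rho)$ be the posterior mean and covariance of $\bar\theta_\ell$. The entries of $\bar\theta_\ell$ and $\hat\theta$ are bounded, and their squared norms are at most $Ck$.

*Step 1: concentration of the log marginal likelihood.* For a candidate value $\vartheta$ of $\bar\theta$, let $\hat u_t=\bar y_t-k^{-1/2}\mathbf x_t'\vartheta(t/k)$. Define

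$$\mathcal H(\vartheta)=-\frac12\sum_t\hat u_t^2+\sum_{i\le L}\Big[\vartheta_i'Z_i(\rho_i)-\frac{\rho_i}2\Vert\vartheta_i\Vert^2\Big],\qquad\Phi=\log\int e^{\mathcal H}\,d\Pi,$$

where $\Pi$ is the prior law of $\bar\theta$. By symmetry, the law of $\Phi$ given the signal sets does not depend on those sets. We may therefore apply the Efron–Stein inequality conditionally on them.

If resampling one input changes $\mathcal H$ to $\mathcal H^*$, Jensen's inequality gives $\Phi-\Phi^*\le\langle\mathcal H-\mathcal H^*\rangle$. There are three kinds of input.

- *The Brownian variables.* Treated as one input, they contribute at most $CkL$, by the Gaussian Poincaré inequality.
- *A pair $(\mathbf x_t,\bar u_t)$.* Here $\mathcal H-\mathcal H^*\le\frac12[k^{-1/2}\mathbf x_t^{*\prime}(\bar\theta-\vartheta)(t/k)+\bar u_t^*]^2$, and the new pair is independent of the posterior. Each pair contributes $O(1)$, and there are at most $kL$ pairs.
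- *The path of a signal $j$.* Here

$$|\mathcal H-\mathcal H^*|\le C\sum_{i\le L}\Big[\max_{j'}\Big|k^{-1/2}\sum_{t\in\text{block }i}\hat u_tx_{j't}\Big|+k^{-1}\sum_{t\in\text{block }i}x_{jt}^2+1\Big].$$

To bound the last expression, note that a posterior draw and the data have the same joint law as $\bar\theta$ and the data. So $(\hat u,\mathbf x)$ has the law of $(\bar u,\mathbf x)$, and the sub-Gaussian maximum has second moment $O(\log N)$. Each of the $k$ paths therefore contributes at most $CL^2\log N$.

Since $L\le C\log N$, Assumption 3 gives $\operatorname{Var}\Phi\le Ck(\log N)^3=o(k^2)$.

*Step 2: concentration of $\Vert\hat\theta\Vert^2$.* Let $\tilde B(\rho)=Z_\ell(\rho)-\int_0^\rho\hat\theta$ be the innovation Brownian motion. Itô's formula gives

$$d\Phi=\tfrac12\Vert\hat\theta\Vert^2d\rho+\hat\theta'd\tilde B,\qquad d\hat\theta=\Gamma\,d\tilde B .$$

The stochastic integral in $\Phi$ has variance $O(k)$. By Step 1, $\int_\rho^{\rho+\delta}\Vert\hat\theta\Vert^2$ has standard deviation $o(k)$, for $\rho\le2$ and $\delta\le1$.

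For $\rho'\ge\rho$, we have $\mathbb E\Vert\hat\theta(\rho')-\hat\theta(\rho)\Vert^2=k[e(\rho)-e(\rho')]$. It follows that

$$k^{-1}\,\mathbb E\Big|\Vert\hat\theta(\rho)\Vert^2-\mathbb E\Vert\hat\theta(\rho)\Vert^2\Big|\le C\sqrt{e(\rho)-e(\rho+\delta)}+o(1)/\delta .$$

The integral of the right side over $[0,2]$ is at most $C\sqrt\delta+o(1)/\delta$. So the integral of the left side tends to zero.

*Step 3: posterior errors are nearly orthogonal and have nearly constant length.* Let $\xi=k^{-1/2}(\bar\theta_\ell-\hat\theta)$, and let $\xi^*$ be a conditionally independent copy given the data. The equation for $\hat\theta$ gives $\int_0^2\mathbb E\Vert\Gamma\Vert_F^2\,d\rho\le Ck$. Moreover,

$$\mathbb E(\xi'\xi^*)^2=k^{-2}\,\mathbb E\Vert\Gamma\Vert_F^2,\qquad k^{-1}\,\mathbb E(\hat\theta'\xi)^2\le Ck^{-1}\,\mathbb E\Vert\Gamma\Vert_F .$$

Now $\Vert\xi\Vert^2=k^{-1}\Vert\bar\theta_\ell\Vert^2-k^{-1}\Vert\hat\theta\Vert^2-2k^{-1/2}\hat\theta'\xi$, and the first term has variance $O(1/k)$. Together with Step 2, this shows that

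$$\Delta(\rho):=\mathbb E\big|\Vert\xi\Vert^2-e(\rho)\big|+\mathbb E|\xi'\xi^*|\qquad\text{satisfies}\qquad\int_0^2\Delta(\rho)\,d\rho\to0 .$$

*Step 4: the predictive density is nearly normal.* Let $\varphi_w$ be the $\mathcal N(0,w)$ density, and let $\mathbf x$ be the new covariate vector. The centered predictive density is $p(z)=\langle\varphi_1(z-\mathbf x'\xi)\rangle$. Put $q=\varphi_{1+e}$. Since $\mathbb E\int z^2p=1+e$,

$$R=2\,\mathbb E\int[\,p\log(p/q)-p+q\,]\,dz\ge0 .$$

Also,

$$\mathbb E\int(p-q)^2=\mathbb E\varphi_2(\mathbf x'(\xi-\xi^*))-2\,\mathbb E\varphi_{2+e}(\mathbf x'\xi)+\varphi_{2+2e}(0).$$

Because $\sum_j|\xi_j|^3\le Ck^{-1/2}$, Lindeberg's replacement argument lets us take $\mathbf x$ to be standard normal, at a cost of $O(k^{-1/2})$. The right side then becomes

$$\mathbb E\varphi_{2+\Vert\xi-\xi^*\Vert^2}(0)-2\,\mathbb E\varphi_{2+e+\Vert\xi\Vert^2}(0)+\varphi_{2+2e}(0)\le C\Delta(\rho).$$

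For $|z|\le z_0$, the integrand in $R$ is at most $(p-q)^2/q$. For $|z|>z_0$, it is at most $C(1+z^2)p+q$, because $p\le1$. Since $\mathbb E\int z^4p\le C$,

$$R(\rho)\le C\exp(z_0^2/2)\,[\Delta(\rho)+k^{-1/2}]+Cz_0^{-2}.$$

Integrate over $\rho$, and let $k\to\infty$ and then $z_0\to\infty$. All bounds are uniform over experiments. ∎

**Lemma S.6.** *Let $U$ and $U^c$ be as in (I1), with second moments at most $Cn$ and $\mathbb E\Vert U-U^c\Vert^2\le C\eta^2n$, where $\eta\le1/2$. For independent white noises $W'$ and $W''$, put*

$$Y'=U^c+\sqrt{1-\eta}\,W',\qquad Y''=U-U^c+\sqrt\eta\,W'',\qquad Y=Y'+Y''.$$

*Then $J(\theta;Y)$, $J(\theta;Y')$ and $J(\theta;Y',Y'')$ differ by at most $C\eta n$. This also holds conditionally on other data, if the noises are independent of those data and $\theta$.*

**Proof.** Let $W$ be a standard white noise. By (I2) and (I1),

$$J(\theta;Y)\le J(\theta;Y',Y'')\le J(\theta;Y')+C\eta n\le J(\theta;U^c+W)+C\eta n .$$

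The same argument with $U$ and $U^c$ exchanged gives $J(\theta;U^c+W)\le J(\theta;Y)+C\eta n$. ∎

**Lemma S.7.** *With or without a hint, revealing a variable $X$ lowers the best MSFE of $y_{t+1}$ by at most $C\sqrt\chi$, where $\chi=J(X;y_{t+1}\mid\mathcal D_t)$.*

**Proof.** The reduction is the squared $L^2$ distance between the two conditional means of $y_{t+1}$. Since $\mathbb Ey_{t+1}^4\le C$, clipping $y_{t+1}$ to $[-z,z]$ changes each mean by at most $C/z$ in $L^2$. By Pinsker's inequality, the two clipped means differ by at most $z\sqrt\chi$ in $L^2$. Take $z=\chi^{-1/4}$. ∎
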